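# A Sharp Lower Bound on the Bethe Partition Function of Simple Bipartite Factor Graphs based on Real Stable Polynomials

Claude

*Autonomous unpublished manuscript*

#### Abstract

The Bethe partition function $Z_{\mathrm B}$ is a variational estimate of the partition function $Z$ of a factor graph. Huang and Vontobel studied it for bipartite normal factor graphs with binary variables and no parallel edges, whose local functions are given by multi-affine homogeneous real stable polynomials. For this class it is known that $Z_{\mathrm B}\le Z\le \mathrm e^{r}Z_{\mathrm B}$, where $r$ is the Hamming weight of a valid configuration. For the special case of the permanent, Anari and Rezaei replaced $\mathrm e^r$ by the optimal factor $2^{r/2}$.

We prove that $Z_{\mathrm B}\ge 2^{-r/2}Z$ for the whole class. The bound remains true without homogeneity, with $r$ the average Hamming weight. It is attained for every even $r$, and equality forces the valid configurations to decompose into four-cycles. Examples show that $\mathrm e^r$ is optimal if parallel edges are allowed, and that no bound exponential in $r$ holds without real stability. For the same graphs we also show that $\log(Z/Z_{\mathrm B})\le r\delta(1-\log\delta)$ if all edge marginals are at most $\delta$.

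## I. Introduction

Many weighted counting problems ask for the partition function $Z(\mathsf N)$ of a standard normal factor graph (S-NFG) $\mathsf N$. The Bethe partition function $Z_{\mathrm B}(\mathsf N)$ is the approximation to $Z(\mathsf N)$ that underlies the sum-product algorithm.

Huang and Vontobel [1] considered bipartite S-NFGs in which every local function is the coefficient function of a multi-affine homogeneous real stable (MAHRS) polynomial. Their class contains permanents and weighted binary contingency tables. They showed that $Z_{\mathrm B}(\mathsf N)$ is determined by a convex program, and they analyzed the sum-product algorithm. Concerning accuracy, they quoted the inequality $Z_{\mathrm B}(\mathsf N)\le Z(\mathsf N)$ of Straszak and Vishnoi [2] and Anari and Oveis Gharan [3], and they reported good numerical agreement on small examples.

In the other direction, the results of [3] give $Z(\mathsf N)\le \mathrm e^{r}Z_{\mathrm B}(\mathsf N)$, where $r$ is the sum of the degrees of the polynomials on one side. To our knowledge, this is the best published bound in terms of $r$ for the class in [1].

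More is known for the permanent of an $r\times r$ matrix, whose Bethe approximation was analyzed by Vontobel [4]. Anari and Rezaei [5] proved that the worst-case ratio is $2^{r/2}$, and Dong and Jain [6] refined this to $2^{2r/g}$ for support graphs of girth at least $g$. Anari [7] and Narang and Perkins [8] obtained better estimates of the permanent by correcting its Bethe approximation. The proofs in [5], [6] rely on a valid configuration being a bijection, so that selecting an edge excludes all adjacent edges. For a general real stable local function, selecting an edge only lowers the probabilities of adjacent edges, and the local entropy has no closed form.

This leaves the question of how large $Z(\mathsf N)/Z_{\mathrm B}(\mathsf N)$ can be for the class in [1]. We answer it for bipartite S-NFGs without parallel edges whose local polynomials are multi-affine and real stable, homogeneous or not. Our contributions are the following.

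1) We prove $Z(\mathsf N)\le 2^{r/2}Z_{\mathrm B}(\mathsf N)$, where $r$ is the average Hamming weight of a configuration (Theorem 6). The bound does not depend on the number of edges. It contains the theorem of [5], which is not used in the proof.
2) We show that the bound is attained within the class of [1], and we determine the structure that equality forces (Example 7 and Proposition 8).
3) We show that the bound fails with parallel edges and fails without real stability (Example 9). In particular, the improvement over $\mathrm e^r$ is unavailable for the general pairs of polynomials in [3].
4) We show that the ratio is $\exp(o(r))$ when the largest edge marginal tends to zero, with an exponent that is asymptotically optimal up to a factor of two (Theorem 10).

Two ideas come from earlier work. As in [5], we compare the entropy with the Bethe entropy at the true marginals. As in [6], and as in Schrijver's proof of Bregman's inequality [9], we condition on one piece of the configuration and average over the choice of that piece. The new ingredients are an averaging inequality that allows partial exclusion (Lemma 20), an explicit cubic correction on the edges in place of the vertex functional of [5], [6], and a covariance inequality for this correction (Lemma 22).

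Section II defines the S-NFGs under consideration. Section III states the bounds and gives the examples. Section IV derives the bounds from an entropy inequality. The longer proofs are in the appendices.

### A. Basic Notations and Definitions

Logarithms are natural, and $0\cdot\log 0\triangleq 0\cdot\log(1/0)\triangleq0$. We write
$$\eta(b)\triangleq-b\log b,\qquad \kappa\triangleq\log 2 .$$
The set of probability mass functions (PMFs) on a finite set $\mathcal S$ is $\Pi_{\mathcal S}$, and $\mathrm{KL}$ denotes relative entropy. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

**Definition 1.** A polynomial with real coefficients is *real stable* if it is non-zero whenever all its arguments have positive imaginary part. A function $f:\{0,1\}^d\to\mathbb R_{\ge0}$ is *real stable* if $\sum_{\boldsymbol x}f(\boldsymbol x)\prod_k z_k^{x_k}$ is real stable.

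## II. Real Stable S-NFGs and their Bethe Partition Function

**Definition 2.** A *real stable S-NFG* $\mathsf N$ consists of the following objects.

1) A finite bipartite graph with left nodes $\mathcal I$, right nodes $\mathcal J$, and edge set $\mathcal E\subseteq\mathcal I\times\mathcal J$. In particular, there are no parallel edges. The set of edges at a node $v$ is $\partial v$.
2) For every node $v$, a real stable local function $f_v:\{0,1\}^{\partial v}\to\mathbb R_{\ge0}$, with polynomial $p_v$ and support $\mathcal X_v$.

We associate the following quantities with $\mathsf N$.

3) The global function is $g(\boldsymbol x)\triangleq\prod_v f_v(\boldsymbol x_{\partial v})$ for $\boldsymbol x\in\{0,1\}^{\mathcal E}$. Its support $\mathcal C$ is the set of valid configurations and is assumed to be non-empty.
4) The partition function is $Z(\mathsf N)\triangleq\sum_{\boldsymbol x}g(\boldsymbol x)$.
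5) The PMF $\mu^*\triangleq g/Z(\mathsf N)$ has edge marginals $\beta^*_e\triangleq\mu^*(x_e=1)$. The *average Hamming weight* is $r\triangleq\sum_e\beta_e^*$.

**Example 3.**

1) If every $p_v$ is homogeneous, we obtain the class in [1, Definition 3]. Every valid configuration then has Hamming weight $r=\sum_{i\in\mathcal I}\deg p_i$.
2) If every $p_v$ is an elementary symmetric polynomial in positively scaled variables, then $Z(\mathsf N)$ is a weighted count of binary matrices with prescribed row and column sums [1, Example 5]. Here $r$ is the number of ones. Degree one gives the permanent.
3) If $p_v=1+\sum_{e\in\partial v}\theta_e^{1/2}z_e$ with $\theta_e>0$, then $Z(\mathsf N)$ is a weighted count of all matchings, and $r$ is their average size.

**Definition 4.** For $\boldsymbol b\in\mathcal P_v\triangleq\operatorname{conv}(\mathcal X_v)$, let
$$H_v(\boldsymbol b)\triangleq\max\Big\{\sum_{\boldsymbol x}\alpha(\boldsymbol x)\log\frac{f_v(\boldsymbol x)}{\alpha(\boldsymbol x)}\ \Big|\ \alpha\in\Pi_{\mathcal X_v}\text{ has mean }\boldsymbol b\Big\}.$$
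On $\mathcal L_{\mathcal E}\triangleq\{\boldsymbol\beta\mid\boldsymbol\beta_{\partial v}\in\mathcal P_v\text{ for all }v\}$, define
$$F_{\mathrm B,\mathcal E}(\boldsymbol\beta)\triangleq-\sum_vH_v(\boldsymbol\beta_{\partial v})+\sum_e\big(\eta(\beta_e)+\eta(1-\beta_e)\big).$$
The Bethe partition function is $Z_{\mathrm B}(\mathsf N)\triangleq\exp(-\min_{\mathcal L_{\mathcal E}}F_{\mathrm B,\mathcal E})$. This is the formulation in [1, Eq. (1)].

**Theorem 5** ([2]; see also [3, Theorem 1.1])**.** *Every real stable S-NFG satisfies $Z_{\mathrm B}(\mathsf N)\le Z(\mathsf N)$.*

## III. Lower Bounds on the Bethe Partition Function

Our main result is a converse to Theorem 5.

**Theorem 6.** *Every S-NFG as in Definition 2 satisfies*
$$Z_{\mathrm B}(\mathsf N)\ \ge\ 2^{-r/2}\cdot Z(\mathsf N).$$

*Proof.* See Section IV. ∎

**Example 7.** Let $\mathcal I=\{1,\dots,n\}$ and $\mathcal J=\{1,\dots,m\}$ with $n,m$ even, and let $\mathcal E=\mathcal I\times\mathcal J$. For $i\in\mathcal I$ and $j\in\mathcal J$, put
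$$p_i=\prod_{l=1}^{m/2}(z_{i,2l-1}+z_{i,2l}),\qquad p_j=\prod_{l=1}^{n/2}(z_{2l-1,j}+z_{2l,j}).$$
These are MAHRS polynomials, and $r=nm/2$. Each of the $r/2$ blocks of size $2\times2$ independently takes one of two patterns, so $Z(\mathsf N)=2^{r/2}$.

On each block, a point of $\mathcal L_{\mathcal E}$ has entries $b,1-b,1-b,b$. The block contributes $4(\eta(b)+\eta(1-b))$ to each of the two sums in $F_{\mathrm B,\mathcal E}$. Hence $F_{\mathrm B,\mathcal E}\equiv0$ and $Z_{\mathrm B}(\mathsf N)=1$, so Theorem 6 holds with equality. This is the extremal example of [5] with some nodes merged.

**Proposition 8.** *Suppose that equality holds in Theorem 6. Then the edges with $\beta^*_e>0$ can be partitioned into $r/2$ four-cycles. Moreover, $\mu^*$ is uniform on the $2^{r/2}$ configurations that select a pair of opposite edges from each of these cycles.*

*Proof.* See Appendix E. ∎

The next example shows that two assumptions in Definition 2 cannot be dropped. Definition 4 is used unchanged.

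**Example 9.**

1) *Parallel edges.* Join two nodes by $d\ge2$ edges and give both the polynomial $z_1+\dots+z_d$. Then $r=1$ and $Z=d$. The function $-F_{\mathrm B,\mathcal E}=\sum_e(\eta(\beta_e)-\eta(1-\beta_e))$ is symmetric, and it is concave on the simplex [4]. It is therefore largest at the uniform vector, which gives
$$Z/Z_{\mathrm B}=\Big(\frac d{d-1}\Big)^{d-1}\ge2 .$$
For $r$ disjoint copies, the ratio tends to $\mathrm e^r$ as $d\to\infty$.

2) *Homogeneous polynomials that are not real stable.* In Example 7, take $n=m=2K$ and use instead $p_i=\sum_l z_{i,2l-1}z_{i,2l}$ and $p_j=\sum_l z_{2l-1,j}z_{2l,j}$. Points of $\mathcal L_{\mathcal E}$ are constant on blocks, and the block values form a doubly stochastic $K\times K$ matrix $P$. Thus $r=4K$, $Z=K!$, and $F_{\mathrm B,\mathcal E}=4\sum_{k,l}\eta(1-P_{kl})$. It follows that $Z_{\mathrm B}=1$ and $Z/Z_{\mathrm B}=(r/4)!$.

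The worst case in Theorem 6 needs marginals equal to $1/2$. For small marginals, the approximation is much better.

**Theorem 10.** *Every S-NFG as in Definition 2 satisfies*
$$\log\frac{Z(\mathsf N)}{Z_{\mathrm B}(\mathsf N)}\le\sum_e(\beta_e^*)^2\,(1-\log\beta_e^*).$$
*If $\beta_e^*\le\delta\le1$ for all $e$, the right-hand side is at most $r\delta(1-\log\delta)$.*

*Proof.* See Section IV. ∎

For permanents, a bound of this kind follows from the random-order method of [10], [5] and Jensen's inequality. We claim novelty only for general local functions.

**Example 11.** For the permanent of the $d\times d$ all-ones matrix, we have $r=d$, $\delta=1/d$, $Z=d!$, and $Z_{\mathrm B}=d^d(1-1/d)^{d(d-1)}$ [4]. So $\log(Z/Z_{\mathrm B})=\frac12\log d+O(1)$, while Theorem 10 gives $1+\log d$. Both quantities are additive over disjoint copies.

## IV. An Entropy Inequality

We now modify the edge terms of $F_{\mathrm B,\mathcal E}$ so as to obtain an upper bound on $\log Z(\mathsf N)$.

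**Definition 12.**

1) For a function $\Psi$ and points $\boldsymbol b,\boldsymbol y$, let
$$D_\Psi(\boldsymbol y|\boldsymbol b)\triangleq\Psi(\boldsymbol b)+\frac{\mathrm d}{\mathrm d\tau}\Psi\big(\boldsymbol b+\tau(\boldsymbol y-\boldsymbol b)\big)\Big|_{\tau=0^+}-\Psi(\boldsymbol y).$$
2) For $\boldsymbol b\in\mathcal P_v$, let $\mathcal F_v(\boldsymbol b)$ be the smallest face of $\mathcal P_v$ containing $\boldsymbol b$.

The derivative will be finite wherever we use it. The quantity $D_\Psi$ is linear in $\Psi$ and vanishes for $\boldsymbol y=\boldsymbol b$. It is non-negative if $\Psi$ is concave on the segment from $\boldsymbol b$ to $\boldsymbol y$. If $\boldsymbol y\in\mathcal F_v(\boldsymbol b)$ and $b_k\in\{0,1\}$, then $y_k=b_k$.

We have $D_\eta(y|b)=y\log(y/b)-y+b$. Hence, for $b>0$ and $t\in[0,1]$, with $y=0$ if $t=0$,
$$D_\eta(y|tb)=D_\eta(y|b)+y\log\frac1t-(1-t)b.\tag{1}$$

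**Definition 13.** A continuous function $\chi:[0,1]\to\mathbb R$, twice continuously differentiable on $(0,1]$, is *admissible* if it has the following two properties.

1) We have $\chi(0)=\chi(1)=0$. For $b\in(0,1]$, we have $0<-\chi''(b)<1/b$ and $\chi(b)\le b(1-b)$.
2) Let $f_v$ be any real stable function, let $\boldsymbol b\in\mathcal P_v$ and $\boldsymbol y\in\mathcal F_v(\boldsymbol b)$, and let $k$ satisfy $0<b_k<1$. For all $t\in[0,1]$, with $y_k=0$ if $t=0$,
$$D_{H_v}(\boldsymbol y|\boldsymbol b)-\sum_lD_\chi(y_l|b_l)+y_k\log\frac1t\ \ge\ (1-t)\,\frac{\chi(b_k)}{1-b_k}.\tag{2}$$

In the application, $t$ is the factor by which selecting an adjacent edge lowers the belief of edge $k$. For the permanent, only $t=0$ occurs.

**Theorem 14.** *Let $\mathsf N$ be as in Definition 2, let $\chi$ be admissible, and put*
$$W(\boldsymbol\beta)\triangleq\sum_vH_v(\boldsymbol\beta_{\partial v})-\sum_e\big(\eta(\beta_e)+\chi(\beta_e)\big).$$
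*Then every $\mu\in\Pi_{\mathcal C}$ with mean $\boldsymbol\beta$ satisfies*
$$\sum_{\boldsymbol x}\mu(\boldsymbol x)\log\frac{g(\boldsymbol x)}{\mu(\boldsymbol x)}\le W(\boldsymbol\beta).$$

*Proof.* See Appendix B. ∎

**Proposition 15.** *Let $s\triangleq3\kappa-2$. The function*
$$\chi_1(b)\triangleq b(1-b)\big(\kappa+s(1-2b)\big)$$
*is admissible. Moreover, $\eta(1-b)-\chi_1(b)\le\kappa b/2$ on $[0,1]$, with equality only for $b\in\{0,1/2\}$.*

*Proof.* See Appendix C. ∎

**Proposition 16.** *The function*
$$\chi_2(b)\triangleq b+\frac{b^2\log b}{1-b},$$
*extended continuously to $[0,1]$, is admissible. Moreover, $\eta(1-b)-\chi_2(b)\le b^2(1-\log b)$.*

*Proof.* See Appendix D. ∎

*Proof of Theorems 6 and 10.* Theorem 14 with $\mu=\mu^*$ gives
$$\begin{aligned}\log Z(\mathsf N)\le W(\boldsymbol\beta^*)&=-F_{\mathrm B,\mathcal E}(\boldsymbol\beta^*)+\sum_e\big(\eta(1-\beta_e^*)-\chi(\beta_e^*)\big)\\&\le\log Z_{\mathrm B}(\mathsf N)+\sum_e\big(\eta(1-\beta_e^*)-\chi(\beta_e^*)\big).\end{aligned}\tag{3}$$
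For $\chi=\chi_1$ the last sum is at most $\kappa r/2$, which proves Theorem 6. The choice $\chi=\chi_2$ proves the first claim of Theorem 10. The second claim follows because $b(1-\log b)$ is increasing on $(0,1]$. ∎

We have not determined whether the girth-dependent bound of [6] also extends to all S-NFGs in Definition 2.

## References

[1] Y. Huang and P. O. Vontobel, "The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024.

[2] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, pp. 4353–4363, 2019.

[3] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," *Adv. Math.*, vol. 383, 107657, 2021; arXiv:1702.02937.

[4] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, pp. 1866–1901, 2013.

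[5] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," in *Proc. FOCS*, 2019, pp. 1434–1445.

[6] D. Dong and V. Jain, "Optimal girth-dependent bounds for the Bethe approximation of the permanent," arXiv:2609.02017, 2026.

[7] N. Anari, "Beyond the Bethe approximation of the permanent," arXiv:2608.28031, 2026.

[8] I. Narang and W. Perkins, "Structural corrections to the Bethe approximation of the permanent," arXiv:2608.31061, 2026.

[9] A. Schrijver, "A short proof of Minc's conjecture," *J. Combin. Theory Ser. A*, vol. 25, pp. 80–83, 1978.

[10] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, pp. 161–164, 1997.

[11] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Found. Trends Mach. Learn.*, vol. 1, pp. 1–305, 2008.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

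[13] P. Brändén, "Polynomials with the half-plane property and matroid theory," *Adv. Math.*, vol. 216, pp. 302–320, 2007.

[14] J. Borcea, P. Brändén, and T. M. Liggett, "Negative dependence and the geometry of polynomials," *J. Amer. Math. Soc.*, vol. 22, pp. 521–567, 2009.

[15] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, "Entropic independence: optimal mixing of down-up random walks," in *Proc. STOC*, 2022.

## Appendix A: Properties of a Real Stable Local Function

We fix a real stable function $f_v$ and drop the index $v$. We use the following standard facts about exponential families [11, Section 3], applied to each face of $\mathcal P$.

- For $\boldsymbol b\in\mathcal P$, the maximum defining $H(\boldsymbol b)$ is attained at a unique PMF $\nu_{\boldsymbol b}$. Its support is $\mathcal X\cap\mathcal F(\boldsymbol b)$, and there it is proportional to $f(\boldsymbol x)\exp\langle\boldsymbol\lambda,\boldsymbol x\rangle$ for some $\boldsymbol\lambda$.
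- Conversely, a PMF of this form on a face has its mean in the relative interior of that face, and it is the maximizer for that mean.
- The function $H$ is smooth on the relative interior of each face. Let $C$ be the covariance matrix of $\nu_{\boldsymbol b}$. For $\boldsymbol z$ parallel to $\mathcal F(\boldsymbol b)$, we have $\partial_{\boldsymbol z}H(\boldsymbol b)=-\langle\boldsymbol\lambda,\boldsymbol z\rangle$ and
$$-\partial_{\boldsymbol z}^2H(\boldsymbol b)=\max_{\boldsymbol\xi}\big(2\langle\boldsymbol\xi,\boldsymbol z\rangle-\boldsymbol\xi^{\mathsf T}C\boldsymbol\xi\big).\tag{4}$$

The formula for the first derivative gives
$$D_H(\boldsymbol y|\boldsymbol b)=\mathrm{KL}(\nu_{\boldsymbol y}\|\nu_{\boldsymbol b}),\qquad\boldsymbol y\in\mathcal F(\boldsymbol b).\tag{5}$$
Also, $H$ is continuous on $\mathcal P$. It is upper semi-continuous by compactness, and it is lower semi-continuous because it is concave on a polytope [12, Theorem 10.2].

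The next lemma collects known consequences of real stability. It is the only place where real stability enters our proofs.

**Lemma 17.** *The covariance matrix $C$ of $\nu_{\boldsymbol b}$ satisfies:*

1) *$C_{kl}\le0$ for $k\ne l$;*
2) *$\sum_lC_{kl}\ge0$ for all $k$;*
3) *$C\preceq\operatorname{diag}(\boldsymbol b)$ and $C\preceq\operatorname{diag}(\boldsymbol 1-\boldsymbol b)$.*

*Proof.* The PMF $\nu_{\boldsymbol b}$ is a limit of PMFs proportional to $f(\boldsymbol x)\exp\langle\boldsymbol\lambda,\boldsymbol x\rangle$ on all of $\mathcal X$. The claims pass to limits, so we may assume that the generating polynomial $p$ of the PMF is real stable.

A multi-affine real stable polynomial satisfies $\partial_kp\cdot\partial_lp\ge p\cdot\partial_k\partial_lp$ at real points [13, Theorem 5.6]. At the point $\boldsymbol 1$, this is Item 1.

By [14, Theorem 4.2], the PMF is a marginal of a real stable PMF on longer binary vectors of constant Hamming weight. The rows of the larger covariance matrix sum to zero, and its off-diagonal entries are non-positive by Item 1. This gives Item 2.

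A real stable polynomial with non-negative coefficients is log-concave on the positive orthant [3, Corollary 2.10]. The Hessian of $\log p$ at $\boldsymbol 1$ is $C-\operatorname{diag}(\boldsymbol b)$, which gives the first part of Item 3. For the second part, apply the first to $\boldsymbol 1-\boldsymbol x$, whose generating polynomial $p(1/z_1,1/z_2,\dots)\prod_kz_k$ is also real stable. ∎

Item 1 of the next lemma is a form of entropic independence [15].

**Lemma 18.** *Let $\boldsymbol b\in\mathcal P$ and $\boldsymbol y\in\mathcal F(\boldsymbol b)$.*

1) *It holds that $D_H(\boldsymbol y|\boldsymbol b)\ge\sum_kD_\eta(y_k|b_k)$.*
2) *Suppose that $y_e=1$, and let $\boldsymbol\gamma$ be the mean of $\nu_{\boldsymbol b}(\,\cdot\mid x_e=1)$. Then $\boldsymbol y\in\mathcal F(\boldsymbol\gamma)$ and*
$$D_H(\boldsymbol y|\boldsymbol b)\ge\log\frac1{b_e}+\sum_{k\ne e}D_\eta(y_k|\gamma_k).$$

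*Proof.* Put $\boldsymbol z=\boldsymbol y-\boldsymbol b$. For $0\le\tau<1$, the point $\boldsymbol b'=\boldsymbol b+\tau\boldsymbol z$ lies in the relative interior of $\mathcal F(\boldsymbol b)$. Apply (4) at $\boldsymbol b'$ with $\xi_k=z_k/b'_k$, taking $\xi_k=0$ if $z_k=0$. Item 3 of Lemma 17 gives $-\partial_{\boldsymbol z}^2H(\boldsymbol b')\ge\sum_{k:z_k\neq0}z_k^2/b'_k$. So $H-\sum_k\eta$ is concave on the segment, which proves Item 1.

For Item 2, the conditional PMF has exponential form on the face $\mathcal F(\boldsymbol b)\cap\{x_e=1\}$. Hence it equals $\nu_{\boldsymbol\gamma}$, and this face, which contains $\boldsymbol y$, is $\mathcal F(\boldsymbol\gamma)$. By (5),
$$D_H(\boldsymbol y|\boldsymbol b)=\log(1/b_e)+D_H(\boldsymbol y|\boldsymbol\gamma).$$
Now apply Item 1. ∎

## Appendix B: Proof of Theorem 14

We start with a scalar inequality.

**Lemma 19.** *Let $\chi$ satisfy Item 1 of Definition 13. Let $b\in(0,1)$ and $y,t\in[0,1]$, with $y=0$ if $t=0$. Then*
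$$D_\chi(y|b)-D_\eta(y|tb)\le(1-t)\,D_\chi(0|b),$$
*and the inequality is strict if $0<t<1$.*

*Proof.* For $t=0$ the two sides agree. Let $t>0$, and extend $\chi$ to $[0,\infty)$ by its tangent line at $1$. Then $\chi$ is concave and $\eta-\chi$ is strictly concave. With $u=y/t$,
$$\begin{aligned}D_\chi(y|b)-(1-t)D_\chi(0|b)&=tD_\chi(u|b)+t\chi(u)-\chi(tu)\\&\overset{(a)}\le tD_\chi(u|b)\overset{(b)}\le tD_\eta(u|b)=D_\eta(y|tb).\end{aligned}$$
Step (a) uses the concavity of $\chi$ and $\chi(0)=0$. Step (b) uses the concavity of $\eta-\chi$. If $u\ne b$, then (b) is strict. If $u=b$ and $t<1$, then (a) is strict. ∎

**Lemma 20.** *Let $\chi$ be admissible, let $\boldsymbol\beta\in\mathcal L_{\mathcal E}$, and let $\mathcal E^\circ\triangleq\{e\mid0<\beta_e<1\}$. For each $e\in\mathcal E^\circ$, let $\boldsymbol y^e$ be a vector with $y^e_e=1$ and $\boldsymbol y^e_{\partial v}\in\mathcal F_v(\boldsymbol\beta_{\partial v})$ for all $v$. Then*
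$$\sum_{e\in\mathcal E^\circ}\beta_e\,D_W(\boldsymbol y^e|\boldsymbol\beta)\ge\sum_{e\in\mathcal E^\circ}\eta(\beta_e).$$

*Proof.* Outside $\mathcal E^\circ$, every $\boldsymbol y^e$ agrees with $\boldsymbol\beta$, and such edges contribute nothing. All sums over edges in this proof are therefore restricted to $\mathcal E^\circ$.

Write $W=\sum_{i\in\mathcal I}L_i+\sum_{j\in\mathcal J}R_j$, where
$$L_i\triangleq H_i-\sum_{k\in\partial i}\chi(\beta_k),\qquad R_j\triangleq H_j-\sum_{k\in\partial j}\eta(\beta_k).$$
Abbreviate $D^e_\Psi\triangleq D_\Psi(\boldsymbol y^e|\boldsymbol\beta)$. By Item 1 of Lemma 18 and the concavity of $\eta-\chi$, all $D^e_{L_i}$ and $D^e_{R_j}$ are non-negative.

Let $\nu_v$ be the maximizing PMF for $H_v(\boldsymbol\beta_{\partial v})$. For distinct $e,k\in\partial v\cap\mathcal E^\circ$, define
$$t_{ek}\triangleq\frac{\nu_v(x_e=x_k=1)}{\beta_e\beta_k},\qquad\sigma_v(e)\triangleq\sum_{k\in\partial v\setminus\{e\}}\beta_k(1-t_{ek}).$$
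Items 1 and 2 of Lemma 17 give
$$t_{ek}=t_{ke}\in[0,1],\qquad\sigma_v(e)\le1-\beta_e.\tag{6}$$
Under $\nu_v(\,\cdot\mid x_e=1)$, the mean of $x_k$ is $t_{ek}\beta_k$. By Item 2 of Lemma 18, $t_{ek}=0$ implies $y^e_k=0$, and
$$D^e_{H_v}\ge\log\frac1{\beta_e}+\sum_{k\in\partial v\setminus\{e\}}D_\eta(y_k^e|t_{ek}\beta_k).\tag{7}$$

Fix $e=(i,j)\in\mathcal E^\circ$, and let $i(k)$ denote the left endpoint of an edge $k$. Because there are no parallel edges, the nodes $i(k)$ for $k\in\partial j\setminus\{e\}$ are distinct from each other and from $i$. Dropping non-negative terms, we get
$$D^e_W\ge D^e_{L_i}+T_e,\qquad T_e\triangleq D^e_{R_j}+\sum_{k\in\partial j\setminus\{e\}}D^e_{L_{i(k)}}.\tag{8}$$

*The first term in (8).* Inequality (7) at $v=i$ and Lemma 19 give
$$D^e_{L_i}\ge\log\frac1{\beta_e}-D_\chi(1|\beta_e)-\sum_{k\in\partial i\setminus\{e\}}(1-t_{ek})D_\chi(0|\beta_k).\tag{9}$$
Multiply by $\beta_e$ and sum over $e$. This yields
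$$\begin{aligned}\sum_e\beta_eD^e_{L_{i(e)}}&\overset{(a)}\ge\sum_k\Big(\eta(\beta_k)-\beta_kD_\chi(1|\beta_k)-\sigma_{i(k)}(k)\,D_\chi(0|\beta_k)\Big)\\&\overset{(b)}\ge\sum_k\big(\eta(\beta_k)-\chi(\beta_k)\big).\end{aligned}\tag{10}$$
Step (a) uses $t_{ek}=t_{ke}$. Step (b) uses (6), the inequality $D_\chi(0|b)>0$, and the identity $bD_\chi(1|b)+(1-b)D_\chi(0|b)=\chi(b)$.

*The second term in (8).* Use (7) at $v=j$, identity (1), and $D_\eta(1|b)=\log(1/b)-1+b$ to obtain
$$D^e_{R_j}\ge1-\beta_e-\sigma_j(e)+\sum_{k\in\partial j\setminus\{e\}}y^e_k\log\frac1{t_{ek}}.$$
For each $k$ in this sum, apply (2) at the node $i(k)$ with $t=t_{ek}$. We get
$$T_e\ge1-\beta_e-\sigma_j(e)+\sum_{k\in\partial j\setminus\{e\}}(1-t_{ek})\frac{\chi(\beta_k)}{1-\beta_k}.$$
With $j(k)$ the right endpoint of $k$, it follows that
$$\sum_e\beta_eT_e\ge\sum_k\Big(\big(1-\beta_k-\sigma_{j(k)}(k)\big)\beta_k+\sigma_{j(k)}(k)\frac{\chi(\beta_k)}{1-\beta_k}\Big)\ge\sum_k\chi(\beta_k).\tag{11}$$
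The last step uses (6) and $\beta_k\ge\chi(\beta_k)/(1-\beta_k)$.

Adding (10) and (11) and using (8) proves the lemma. ∎

We now prove Theorem 14. For $\mu\in\Pi_{\mathcal C}$ with mean $\boldsymbol\beta$, let
$$\Delta(\mu)\triangleq\sum_{\boldsymbol x}\mu(\boldsymbol x)\log\frac{g(\boldsymbol x)}{\mu(\boldsymbol x)}-W(\boldsymbol\beta).$$
This function is continuous. It vanishes at point masses, because $H_v(\boldsymbol x)=\log f_v(\boldsymbol x)$ for $\boldsymbol x\in\mathcal X_v$. So it suffices to show that some point mass maximizes $\Delta$.

Let $\mu$ be a maximizer that is not a point mass. Then $\mathcal E^\circ\ne\emptyset$. For $e\in\mathcal E^\circ$, let $\mu^e\triangleq\mu(\,\cdot\mid x_e=1)$, and let $\boldsymbol y^e$ be its mean. The vector $\boldsymbol\beta_{\partial v}$ is a convex combination, with positive weights, of the vectors $\boldsymbol x_{\partial v}$ with $\mu(\boldsymbol x)>0$. All these vectors therefore lie in $\mathcal F_v(\boldsymbol\beta_{\partial v})$, and so does $\boldsymbol y^e_{\partial v}$.

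For small $|\tau|$, the function $\mu+\tau(\mu^e-\mu)$ is a PMF with the same support as $\mu$. Along this line, $\Delta$ is differentiable at $\tau=0$, and its derivative vanishes by maximality. Hence
$$\Delta(\mu)-\Delta(\mu^e)=D_\Delta(\mu^e|\mu)=\mathrm{KL}(\mu^e\|\mu)-D_W(\boldsymbol y^e|\boldsymbol\beta).$$
Since $\mathrm{KL}(\mu^e\|\mu)=\log(1/\beta_e)$, Lemma 20 gives
$$0\le\sum_{e\in\mathcal E^\circ}\beta_e\big(\Delta(\mu)-\Delta(\mu^e)\big)=\sum_{e\in\mathcal E^\circ}\big(\eta(\beta_e)-\beta_eD_W(\boldsymbol y^e|\boldsymbol\beta)\big)\le0.\tag{12}$$
Every term of the first sum is non-negative, so every $\mu^e$ is again a maximizer. Its support is strictly smaller than that of $\mu$. Repeating the argument leads to a point mass. ∎

## Appendix C: Proof of Proposition 15

The constants in $\chi_1$ are chosen so that the following lemma applies twice.

**Lemma 21.** *Let $Q$ be three times continuously differentiable on $[0,1)$, with $Q'''>0$ and $Q(0)=Q(1/2)=Q'(1/2)=0$. Then $Q(b)>0$ for all $b\in(0,1)\setminus\{1/2\}$.*

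*Proof.* The remainder formula for Hermite interpolation gives $Q(b)=\frac16Q'''(u)\,b\,(b-\frac12)^2$ for some $u\in(0,1)$. ∎

First take $Q(b)=\chi_1(b)+\kappa b/2-\eta(1-b)$. Then $Q(0)=Q(1/2)=0$, and
$$Q'(1/2)=-\frac s2+\frac\kappa2-(1-\kappa)=0,\qquad Q'''(b)=12s+\frac1{(1-b)^2}>0.$$
Together with $Q(1)=\kappa/2>0$, this proves the second claim of Proposition 15.

We turn to admissibility. Put
$$\rho(b)\triangleq-\chi_1''(b)=2\kappa+6s(1-2b)=\rho_0-\rho_1b,\qquad M\triangleq1/\rho,$$
where $\rho_0=20\kappa-12=1.8629\ldots$ and $\rho_1=36\kappa-24=0.9532\ldots$. On $[0,1]$ we have
$$0.909<\rho<2,\qquad b\rho(b)\le\frac{\rho_0^2}{4\rho_1}<0.92,\qquad\rho(b)+\rho(1-b)=4\kappa.$$
Since also $\kappa+s<1$, Item 1 of Definition 13 holds. The proof of Item 2 rests on a covariance inequality.

**Lemma 22.** *Let $\boldsymbol b\in\mathcal P$, and fix $k$ with $b\triangleq b_k\in(0,1)$. Put $a\triangleq1-b$. Let $\boldsymbol x$ have PMF $\nu_{\boldsymbol b}$, write $\boldsymbol x'=(x_l)_{l\ne k}$, and define*
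$$\boldsymbol w\triangleq\mathbb E[\boldsymbol x'\mid x_k=0]-\mathbb E[\boldsymbol x'\mid x_k=1],\qquad\Sigma\triangleq\mathbb E\big[\operatorname{Cov}(\boldsymbol x'\mid x_k)\big].$$
*Then*
$$\Sigma+M(a)\,\boldsymbol w\boldsymbol w^{\mathsf T}\preceq\operatorname{diag}\big(M(b_l)\big)_{l\ne k}.$$

*Proof.* We have $w_l=-C_{kl}/(ab)$. Lemma 17 and $b_l\ge a\,\mathbb E[x_l\mid x_k=0]$ give
$$w_l\ge0,\qquad\sum_lw_l\le1,\qquad b_l\ge aw_l.\tag{13}$$
For $\boldsymbol\xi=(\xi_k,\boldsymbol\xi')$ and $\omega\triangleq\langle\boldsymbol w,\boldsymbol\xi'\rangle$, the law of total variance gives
$$\boldsymbol\xi^{\mathsf T}C\boldsymbol\xi=\boldsymbol\xi'^{\mathsf T}\Sigma\boldsymbol\xi'+ab\,(\xi_k-\omega)^2.\tag{14}$$
Insert $\xi_k=-a\omega/b$ into $C\preceq\operatorname{diag}(\boldsymbol b)$, and $\xi_k=-b\omega/a$ into $C\preceq\operatorname{diag}(\boldsymbol 1-\boldsymbol b)$. This yields
$$\Sigma+a\,\boldsymbol w\boldsymbol w^{\mathsf T}\preceq\operatorname{diag}(b_l),\qquad\Sigma+b\,\boldsymbol w\boldsymbol w^{\mathsf T}\preceq\operatorname{diag}(1-b_l).\tag{15}$$

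*Case $a\le0.95$.* The function $M$ is convex on $[0,1]$, so it lies above its tangent line at $a$,
$$\ell(u)=\frac{\rho(a)+\rho_1(u-a)}{\rho(a)^2}.$$
Because $\rho_0>1.9\rho_1$, we have $\ell(1)\ge\ell(0)>0$. Because $(2-\rho(a))^2<1.21<4-4\kappa$, we also have
$$\ell(0)+\ell(1)=\frac{4\rho(a)-4\kappa}{\rho(a)^2}\ge1.$$
Multiply the two inequalities in (15) by $\ell(1)$ and $\ell(0)$, respectively, and add them:
$$\big(\ell(0)+\ell(1)\big)\Sigma+\ell(a)\,\boldsymbol w\boldsymbol w^{\mathsf T}\preceq\operatorname{diag}\big(\ell(b_l)\big).$$
The claim follows from $\Sigma\succeq0$, $\ell(a)=M(a)$, and $\ell\le M$.

*Case $a>0.95$.* Let $N(u)\triangleq M(u)-u$, which is convex. By the inequality of arithmetic and geometric means,
$$N=\frac1\rho+\frac{\rho}{\rho_1}-\frac{\rho_0}{\rho_1}\ge\frac2{\sqrt{\rho_1}}-\frac{\rho_0}{\rho_1}>0.09.$$
Here $0.909<\rho(a)<0.958$, so $N'(a)=\rho_1/\rho(a)^2-1$ lies in $(0,0.16)$. Convexity and (13) then give $N(b_l)\ge N(a)-0.16(1-w_l)$. Therefore
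$$(3-2w_l)\,N(b_l)=N(b_l)+2(1-w_l)N(b_l)\ge N(a).$$

Next, $\sum_lw_l^2(3-2w_l)\le1$. To see this, make three independent draws in which the outcome $l$ has probability $w_l$, with any remaining probability on a dummy outcome. The $l$-th summand is the probability that $l$ occurs at least twice, and these events are disjoint.

Combining the last two inequalities gives $N(a)\sum_lw_l^2/N(b_l)\le1$. By the Cauchy–Schwarz inequality, $N(a)\,\boldsymbol w\boldsymbol w^{\mathsf T}\preceq\operatorname{diag}(N(b_l))$. Adding the first inequality in (15) completes the proof. ∎

We now prove (2) for $\chi_1$ in two steps.

*Step 1: reduction to one coordinate.* Keep the notation of Lemma 22, and let $\boldsymbol z$ be parallel to $\mathcal F(\boldsymbol b)$. In (4), choose $\xi_l=\rho(b_l)z_l$ for $l\ne k$ and $\xi_k=\omega+z_k/(ab)$. With $S\triangleq\sum_{l\ne k}\rho(b_l)z_l^2$, we obtain
$$\begin{aligned}-\partial_{\boldsymbol z}^2H(\boldsymbol b)&\overset{(a)}\ge\frac{z_k^2}{ab}+2\omega z_k+2S-\boldsymbol\xi'^{\mathsf T}\Sigma\boldsymbol\xi'\\&\overset{(b)}\ge\frac{z_k^2}{ab}+S+2\omega z_k+M(a)\omega^2\\&\overset{(c)}\ge\frac{z_k^2}{ab}+S-\rho(a)z_k^2\\&\overset{(d)}=\sum_l\rho(b_l)z_l^2+\Big(\frac1{ab}-4\kappa\Big)z_k^2.\end{aligned}$$
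Step (a) uses (14), step (b) uses Lemma 22, step (c) completes the square in $\omega$, and step (d) uses $\rho(a)+\rho(b)=4\kappa$. The last sum includes $l=k$.

Define $\theta(u)\triangleq\eta(u)+\eta(1-u)-2\kappa u(1-u)$, so that
$$-\theta''(u)=\frac1{u(1-u)}-4\kappa>0.$$
Let $\boldsymbol y\in\mathcal F(\boldsymbol b)$. The preceding bound holds at every point $\boldsymbol b+\tau(\boldsymbol y-\boldsymbol b)$ with $0\le\tau<1$. Hence $\boldsymbol u\mapsto H(\boldsymbol u)-\sum_l\chi_1(u_l)-\theta(u_k)$ is concave on the segment, and
$$D_H(\boldsymbol y|\boldsymbol b)-\sum_lD_{\chi_1}(y_l|b_l)\ge D_\theta(y_k|b)\ge0.$$

*Step 2: the scalar inequality.* Write $y=y_k$ and
$$G\triangleq\frac{\chi_1(b)}{1-b}=(\kappa+s)b-2sb^2 .$$
This expression increases with $b$, so $0<G\le\kappa-s<0.62$. It remains to show that
$$D_\theta(y|b)+y\log\frac1t-(1-t)G\ge0.\tag{16}$$

If $y\ge G$, this follows from $\log(1/t)\ge1-t$.

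Let $y<G$. By (1) and $D_\eta(y|tG)\ge0$, the left-hand side of (16) is at least
$$\Gamma(y)\triangleq D_\theta(y|b)-D_\eta(y|G).$$
On $(0,G)$ we have $\Gamma''(y)=1/(1-y)-4\kappa<1/0.38-4\kappa<0$. So $\Gamma$ is concave on $[0,G]$, and it suffices to check the endpoints. Clearly $\Gamma(G)=D_\theta(G|b)\ge0$. Moreover,
$$\Gamma(0)=-\log(1-b)-(\kappa+s)b-2(\kappa-s)b^2.$$
As a function of $b$, this vanishes at $0$ and at $1/2$. Its derivative at $1/2$ is $2-3\kappa+s=0$, and its third derivative is $2/(1-b)^3>0$. Lemma 21 gives $\Gamma(0)\ge0$, which proves (16). ∎

## Appendix D: Proof of Proposition 16

For $b\in(0,1]$, partial fractions give
$$\chi_2(b)=b-\int_0^\infty\frac{b^2}{(b+c)(1+c)}\,\mathrm dc.$$
Therefore
$$0<-\chi_2''(b)=\int_0^\infty\frac{2c^2}{(b+c)^3(1+c)}\,\mathrm dc<\int_0^\infty\frac{2c}{(b+c)^3}\,\mathrm dc=\frac1b.$$
Also $\chi_2(0)=\chi_2(1)=0$, and $\log b\le b-1$ gives $\chi_2(b)\le b(1-b)$. So Item 1 of Definition 13 holds.

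Direct differentiation shows that, for $b\in(0,1)$,
$$b-D_{\chi_2}(0|b)=\frac b{1-b}+\frac{b^2\log b}{(1-b)^2}=\frac{\chi_2(b)}{1-b}.\tag{17}$$
In the setting of Item 2 of Definition 13, write $b=b_k$ and $y=y_k$. Then
$$\begin{aligned}D_H(\boldsymbol y|\boldsymbol b)-\sum_lD_{\chi_2}(y_l|b_l)+y\log\frac1t&\overset{(a)}\ge D_\eta(y|b)-D_{\chi_2}(y|b)+y\log\frac1t\\&\overset{(b)}=D_\eta(y|tb)-D_{\chi_2}(y|b)+(1-t)b\\&\overset{(c)}\ge(1-t)\frac{\chi_2(b)}{1-b}.\end{aligned}$$
Step (a) uses Item 1 of Lemma 18 and the concavity of $\eta-\chi_2$. Step (b) is (1). Step (c) uses Lemma 19 and (17). Thus $\chi_2$ is admissible.

Finally, $\eta(1-b)\le b$ and $\eta(b)\le1-b$ give, for $b\in(0,1)$,
$$\eta(1-b)-\chi_2(b)\le\frac{-b^2\log b}{1-b}=b^2\Big(\frac{\eta(b)}{1-b}-\log b\Big)\le b^2(1-\log b).$$
The endpoints follow by continuity. ∎

## Appendix E: Proof of Proposition 8

Suppose that $Z(\mathsf N)=2^{r/2}Z_{\mathrm B}(\mathsf N)$, and take $\chi=\chi_1$. By (3) and Proposition 15, we have $\Delta(\mu^*)=0$ and $\beta_e^*\in\{0,1/2\}$ for all $e$. In particular, the set $\mathcal E^\circ$ for $\boldsymbol\beta^*$ has $2r$ elements.

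Since $\mu^*$ maximizes $\Delta$, relation (12) shows that Lemma 20 is tight for it. So (9) and (10) are equalities. The strictness statement in Lemma 19 gives $t_{ek}\in\{0,1\}$ at every left node. Equality in step (b) of (10) gives $\sigma_{i(e)}(e)=1/2$ for all $e\in\mathcal E^\circ$.

It follows that each $e\in\mathcal E^\circ$ has exactly one partner $k\in\mathcal E^\circ$ at its left endpoint $i$ with $t_{ek}=0$. Both marginals are $1/2$, so $x_e+x_k=1$ on the support of $\nu_i$. This support contains $\boldsymbol x_{\partial i}$ for every $\boldsymbol x\in\mathcal C$. The function $W$ is unchanged when $\mathcal I$ and $\mathcal J$ are exchanged, so each edge also has exactly one such partner at its right endpoint.

Following left and right partners alternately partitions $\mathcal E^\circ$ into closed trails of even length. A trail of length two would consist of parallel edges, so there are at most $r/2$ trails. Every valid configuration alternates along each trail and vanishes outside $\mathcal E^\circ$. Hence $|\mathcal C|\le2^{r/2}$.

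On the other hand, $F_{\mathrm B,\mathcal E}(\boldsymbol x)=-\log g(\boldsymbol x)$ for $\boldsymbol x\in\mathcal C$, so
$$Z(\mathsf N)\le|\mathcal C|\cdot\max_{\boldsymbol x}g(\boldsymbol x)\le2^{r/2}Z_{\mathrm B}(\mathsf N).$$
Both inequalities must be equalities. Thus $|\mathcal C|=2^{r/2}$, every trail is a four-cycle, and $g$ is constant on $\mathcal C$. ∎
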